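# Two-Sided PAC-Bayes Iterated Logarithm Laws for Arbitrary Martingale Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** For any given prior and family of martingales with bounded increments, we determine the largest KL-penalized deviation over all times and all mixtures, up to an additive error that is bounded in probability. This gives a Kolmogorov–Erdős integral test common to all families and, for i.i.d. data, a Gumbel limit law that depends on neither the hypothesis class nor the prior. In its usual Bernstein form, the PAC-Bayes iterated logarithm bound is attained by every family with diverging variances up to a factor $\sqrt2$, and this factor is sharp.

## 1 Introduction

The law of the iterated logarithm (LIL) has two halves. A martingale with bounded increments and diverging variance eventually stays within a certain envelope, and it also comes close to that envelope infinitely often [19].

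For a family of martingales with a prior $\pi$, Balsubramani [3], building on Seldin et al. [18], gave a PAC-Bayes version of the first half. With probability $1-\delta$, for all mixing distributions $\rho$ and all times $t$ after a burn-in,

$$|\mathbb E_\rho M_t|\le C\sqrt{\mathbb E_\rho V_t\,\big(\ln\ln \mathbb E_\rho V_t+\mathrm{KL}(\rho\|\pi)+\ln(1/\delta)\big)}, \tag{1}$$

where $V_t$ is the conditional variance process. The argument in [3] that (1) is optimal concerns the worst family. We ask whether the second half of the LIL also extends: **does every family, under every prior, attain the PAC-Bayes bound?**

There is reason to doubt it, because the KL term takes no account of how the martingales are correlated. We show that the answer is nevertheless yes, to within an additive constant, if each martingale is normalized by its own variance before averaging. If the variances are averaged first, as in (1), some families fall short, and we determine exactly how far.

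### 1.1 Preliminaries

Let $\pi$ be a distribution on a measurable space $\mathcal H$. Let $\{M_t(h)\}_{h\in\mathcal H}$ be martingales in a common filtration $(\mathcal F_t)$, with $M_0=0$ and jointly measurable increments satisfying $|\xi_t(h)|\le1$. Their dependence is otherwise arbitrary. Suppressing $h$, put

$$V_t=\sum_{s\le t}\mathbb E[\xi_s^2\mid\mathcal F_{s-1}],\qquad \Psi_t(\lambda)=\sum_{s\le t}\ln\mathbb E[e^{\lambda\xi_s}\mid\mathcal F_{s-1}].$$

We compute these from regular conditional laws on $\mathcal H\times\Omega$, so that they are jointly measurable, and we ignore $\pi$-null sets. A *posterior* is any $\rho$ with $\mathrm{KL}(\rho\|\pi)<\infty$. We write $\mathbb E_\rho$ for the average over $h\sim\rho$, and $\mathbb E_\rho[g;D]$ for $\mathbb E_\rho[g\mathbf 1_D]$. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such factors.

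We measure deviations by the Chernoff exponent $I_t$ or its Bernstein lower bound $J(M_t,V_t)$, where

$$I_t=\max_{|\lambda|\le1}\{\lambda M_t-\Psi_t(\lambda)\},\qquad J(m,v)=\frac{m^2}{2(v+|m|)},$$

with $J(0,0)=0$. Both are close to $M_t^2/2V_t$ in ratio when $|M_t|\ll V_t$.

A *penalty* is a nondecreasing function $\varphi$ on $[0,\infty)$ that vanishes on $[0,1]$ and satisfies $\varphi(bx)\le\varphi(x)+\ln b$ for $b\ge1$. Given a penalty, define

$$S_t=I_t-\tfrac12\ln(1+I_t)-\varphi\Big(\frac{V_t}{1+I_t}\Big),\qquad A_t=\mathbb E_\pi\int_0^{V_t}\frac{e^{-\varphi(x)}}{1+x}\,dx,$$

$$G_T=\max_{0\le t\le T}\ \sup_\rho\ \{\mathbb E_\rho S_t-\mathrm{KL}(\rho\|\pi)\}.$$

Thus $G_T$ is the smallest term that must be added to the KL divergence for a PAC-Bayes bound on $S_t$ to hold until time $T$. The basic case is $\varphi=0$, in which $\ln A_t=\ln\mathbb E_\pi\ln(1+V_t)$ is an iterated logarithm.

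**Theorem 1 (Two-sided PAC-Bayes LIL).** *Fix any family, prior and penalty, any $a\ge1$, and any $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$.*

*(a) For all $T$ with $A_T\le a$,* $\quad G_T\le\ln a+\ln(1/\delta)+C$.

*(b) For all $T$ with $A_T\ge a$,* $\quad G_T\ge\ln a-\ln\ln(e/\delta)-C$.

**Corollary 2 (Universal integral test).** *Almost surely, $G_\infty<\infty$ if $A_\infty<\infty$, and $G_T/\ln A_T\to1$ if $A_\infty=\infty$. In particular, on the event $\mathcal D=\{\pi(h:V_\infty(h)=\infty)>0\}$,*

$$G_\infty<\infty\iff\int_1^\infty e^{-\varphi(x)}\frac{dx}{x}<\infty .$$

For example, if $\varphi(x)=\ln\ln x+\beta\ln\ln\ln x+O(1)$, the condition is $\beta>1$. For one martingale this gives the classical boundary $M_t^2/2V_t\approx\ln\ln V_t+\frac32\ln\ln\ln V_t$.

In the usual setting of statistical learning, the whole limit distribution is universal.

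**Theorem 3 (Distribution-free PAC-Bayes limit law).** *Let $\xi_t(h)=f(h,\zeta_t)$, where the $\zeta_t$ are i.i.d. and generate the filtration. Suppose $f$ is jointly measurable, $|f|\le1$, and each $f(h,\zeta_1)$ has mean zero and variance $\sigma^2(h)>0$. Take $\varphi=0$. Then for every prior and every $x\in\mathbb R$,*

$$\lim_{T\to\infty}P\big(G_T\le\ln\ln T-\ln\Gamma(\tfrac12)+x\big)=\exp(-e^{-x}).$$

*The same limit holds if $I_t$ is replaced by $J(M_t,V_t)$ in the definition of $S_t$.*

This is a PAC-Bayes Bernstein bound, uniform over $t\le T$, whose failure probability is asymptotically exact for each problem. It needs no dimension or entropy condition on $\mathcal H$. It also shows that, for $\delta\le1/2$, both parts of Theorem 1 are sharp apart from the value of $C$.

Finally we return to the form (1). Define

$$\Lambda=\lim_{v\to\infty}\ \sup_{(t,\rho):\ \mathbb E_\rho V_t\ge v}\ \frac{J(\mathbb E_\rho M_t,\mathbb E_\rho V_t)}{\mathrm{KL}(\rho\|\pi)+\ln\ln\mathbb E_\rho V_t}.$$

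Say that the family has *spread at most* $\gamma\in[0,1]$ if there are a finite $K\ge e$ and positive numbers $U_t$, all possibly random, such that

$$|\ln(V_t(h)/U_t)|\le K(\ln V_t(h))^\gamma\quad\text{whenever }V_t(h)\ge K. \tag{2}$$

Every family has spread at most $1$, with $U_t=1$. A family whose variances agree up to a constant factor has spread $0$.

**Theorem 4 (Sharp range of the LIL constant).** *If the spread is at most $\gamma$, then almost surely on $\mathcal D$,*

$$\frac1{1+\gamma}\le\Lambda\le1 .$$

*In particular, $\frac12\le\Lambda\le1$ on $\mathcal D$ for every family and prior. For each $\gamma\in[0,1]$, some family with spread at most $\gamma$ and $V_\infty\equiv\infty$ has $\Lambda=1/(1+\gamma)$ almost surely.*

The asymptotic constant in (1) corresponds to $\sqrt{2\Lambda}$, so its possible values fill exactly the interval $[1,\sqrt2]$. The value $1$ is attained by multiples of the weighted coin-flip sums $\sum_{s\le t}s^{-h}\varepsilon_s$, with $h$ uniform on $[0,\frac14]$.

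### 1.2 Discussion

The closest finite-time lower bound concerns a single random walk.

**Theorem 5 (Restatement of Thm. 3 from [2]).** *Let $M_t$ be the simple random walk. There are absolute constants $C_1,C_2$ with the following property. Suppose $T>C_2\ln(2/\delta)$ and $4/\ln((T-1)/3)\le\delta\le1/C_1$. Then with probability at least $\delta$, some $t\in[C_2\ln(2/\delta),T)$ has $|M_t|>2t/(3e^2)$ or*

$$M_t^2>\frac{2t}3\Big(\ln\ln\frac{2t/3}{|M_t|+2\sqrt{t/3}}+\ln\frac1{C_1\delta}\Big).$$

Theorem 1(b) covers all families, holds with high probability, and has the correct leading constant and lower-order terms. The small-probability gain $\ln(1/\delta)$ in Theorem 5 has no analogue for $G_T$ in general, as the example in Section 3.3 shows.

For one martingale, integral tests are classical [11, 13], as are Darling–Erdős limit theorems [7, 10]. The latter extend to $\mathbb R^d$ with a centering that depends on $d$ (see [8]). In Theorem 3 the KL penalty absorbs all dependence on the class. The connection between the integral test and the total mass of a mixing measure goes back to [17] and is developed further in [4].

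Time-uniform PAC-Bayes upper bounds have been generalized considerably since [3]; see [6, 12, 14]. The bound of [14] already optimizes the scale separately for each hypothesis, and [5] gives exact identities for the slack in such inequalities. Our upper bounds follow established methods, particularly those of [15, 16]. What is new, to our knowledge, is the lower bound for each given family and prior, the common limit law, and the range of $\Lambda$. These results assert that *some* time and posterior attain the bound. The bound may still be loose for the posterior that a particular algorithm outputs.

#### 1.2.1 Proof Overview

Applying the ordinary LIL to each $h$ is not enough. Different martingales may be large at different times, and those that are large together may have very little prior mass. We treat them collectively, using the equality case of the usual change of measure.

**Lemma 6 (Donsker–Varadhan [9]).** *For bounded measurable $g$, $\ \max_\rho\{\mathbb E_\rho g-\mathrm{KL}(\rho\|\pi)\}=\ln\mathbb E_\pi e^g$.*

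Hence $G_T=\ln\max_{t\le T}Z_t$, where $Z_t=\mathbb E_\pi e^{S_t}$ and $Z_0=1$. We compare $Z_t$ from both sides with a nonnegative submartingale whose compensator is of order $A_t$. Such a process rarely exceeds its compensator by a large factor. If its jumps are controlled, it also rarely stays far below it. Compensators are linear, so the dependence between the martingales never enters.

#### 1.2.2 Mixing over the Scale Parameter

For $|\lambda|\le1$, the process $X_t^\lambda=\exp(\lambda M_t-\Psi_t(\lambda))$ is a martingale. We mix it against the possibly infinite measure

$$F(d\lambda)=e^{-\varphi(\lambda^{-2})}\frac{d\lambda}{|\lambda|}\qquad\text{on }[-1,1]\setminus\{0\},$$

and define

$$Y_t=\int\big(X_t^\lambda-e^{-2\lambda^2V_t}\big)\,dF,\qquad \bar Y_t=\mathbb E_\pi Y_t,\qquad B_t=\mathbb E_\pi\int\big(1-e^{-2\lambda^2V_t}\big)\,dF .$$

For fixed $t$ the integrands are $O(|\lambda|)$ uniformly in $h$ and $\omega$. So these quantities are bounded and Fubini's theorem applies.

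Compensated improper mixtures are due to Koolen and van Erven [16]. Koolen, Pérez-Ortiz and Lardy [15] use a symmetric one, split into a nonnegative part and a logarithmic drift, to prove an upper LIL. We use exact martingales so that the argument can also be reversed. The idea of reversing a mixture argument by optional stopping and a one-step growth bound comes from [2].

## 2 Proof of Theorem 1

Both parts use the following maximal inequality.

**Theorem 7 (Ville [20]).** *If $W_t$ is a nonnegative supermartingale and $y>0$, then $P(\exists t:W_t\ge y)\le\mathbb EW_0/y$.*

### 2.1 A Two-Sided Laplace Estimate

In this subsection we fix $t,h,\omega$ and drop them from the notation. Let $\ell(\lambda)=\lambda M-\Psi(\lambda)$, and let $\hat\lambda$ maximize $\ell$ on $[-1,1]$. All arguments of $\ell$ and $\Psi$ lie in $[-1,1]$.

**Lemma 8.**

*(i) $e^{-2|\lambda|}V\le\Psi''(\lambda)\le e^{|\lambda|}V$, and hence $\lambda^2V/15\le\Psi(\lambda)\le2\lambda^2V$.*

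*(ii) $V\hat\lambda^2\le15I$ and $\ell(u\hat\lambda)\le I-I(1-u)^2/30$. If $|\hat\lambda|<1$, then also $I\le2V\hat\lambda^2$ and $\ell(u\hat\lambda)\ge I-30I(1-u)^2$.*

*(iii) $J(M,V)\le I$ and $|M|\le2I+\sqrt{2IV}$. If $0<I\le V$, then $I\le(1+C\sqrt{I/V})\,J(M,V)$.*

*Proof.* (i) $\Psi''(\lambda)$ is a sum of variances under exponentially tilted conditional laws. The tilting densities lie in $[e^{-2|\lambda|},e^{|\lambda|}]$, and $\operatorname{Var}\xi=\min_z\mathbb E(\xi-z)^2$. This gives the first claim. The second follows since $\Psi(0)=\Psi'(0)=0$.

(ii) Let $p=\hat\lambda\ell'(\hat\lambda)\ge0$, which vanishes unless $|\hat\lambda|=1$. Taylor's theorem and (i) give

$$p(1-u)+\tfrac1{15}V\hat\lambda^2(1-u)^2\ \le\ I-\ell(u\hat\lambda)\ \le\ p(1-u)+2V\hat\lambda^2(1-u)^2 .$$

At $u=0$ this reads $p+V\hat\lambda^2/15\le I\le p+2V\hat\lambda^2$. If $p>0$ then $|u|\le1$, so $1-u\ge(1-u)^2/2$. All four claims follow.

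(iii) We may assume $V>0$. By (i), $\Psi(\lambda)\le\lambda^2V/(2(1-|\lambda|))$. Taking $\lambda=M/(V+|M|)$ gives $J(M,V)\le I$, and solving this for $|M|$ gives the second claim. By (i) again,

$$I\le\hat\lambda M-e^{-2|\hat\lambda|}\frac{\hat\lambda^2V}2\le e^{2|\hat\lambda|}\frac{M^2}{2V}=e^{2|\hat\lambda|}\Big(1+\frac{|M|}V\Big)J(M,V).$$

When $I\le V$, both $|\hat\lambda|$ and $|M|/V$ are at most $4\sqrt{I/V}$. ∎

By (i) and the arithmetic–geometric mean inequality,

$$X^\lambda+X^{-\lambda}\ge2e^{-2\lambda^2V}. \tag{3}$$

So every symmetric set of scales makes a nonnegative contribution to $Y$.

**Lemma 9.**

*(a) $0\le Y\le C(1+e^S)$.*

*(b) $e^S\le C(1+Y+X^1+X^{-1})$.*

*(c) If $\varphi=0$, then $Ye^{-S}\to\Gamma(\frac12)$ uniformly as $\min(I,V/I)\to\infty$.*

*Proof.* First suppose $I\le1$, so that (b) is trivial. Put $\lambda=u/\sqrt{1+V}$. Then $|\lambda M|\le4|u|$ and $u^2-1\le\lambda^2V\le u^2$. The integrand of $Y$ is at most $C|u|$ for $|u|\le1$, and at most $e^{4|u|-(u^2-1)/15}$ everywhere. Since $F(d\lambda)\le du/|u|$, we get $Y\le C$.

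From now on let $I>1$ and put $\lambda=u\hat\lambda$. Lemma 8(ii) gives $\hat\lambda^{-2}\asymp\max(1,V/(1+I))$. Writing $g=e^{-\varphi(\hat\lambda^{-2})}$, the properties of a penalty then give

$$e^S\asymp g\,e^I/\sqrt I,\qquad F(d\lambda)\le g\max(|u|,1/|u|)\,du .$$

(a) We have $V\hat\lambda^2\le15I$ and $0\le\hat\lambda M=I+\Psi(\hat\lambda)\le31I$. So for $|u|\le1/I$ the integrand has absolute value at most $CI|u|$, and this range contributes $O(1)$. By Lemma 8(ii), the rest contributes at most

$$g\,e^I\int_{|u|>1/I}\max(|u|,1/|u|)\,e^{-I(1-u)^2/30}\,du\le Cg\,e^I/\sqrt I .$$

Here the part of the integral with $|u|\le\frac12$ is at most $Ie^{-I/120}$, and the remainder is bounded by a Gaussian integral.

(b) If $|\hat\lambda|=1$, then $e^S\le e^I\le X^1+X^{-1}$. Otherwise let $\Theta=\{u\hat\lambda:0\le1-u\le1/(2\sqrt I)\}$. On $\Theta$ we have $\ell\ge I-8$, and $g/(8\sqrt I)\le F(\Theta)\le\ln2$. Therefore

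$$e^S\le C\int_\Theta X^\lambda\,dF. \tag{4}$$

By (3), $Y\ge\int_\Theta(X^\lambda-2)\,dF$, which proves (b).

(c) In this limit $\hat\lambda\to0$. So $\ell'(\hat\lambda)=0$, and Lemma 8(i) gives $I\sim V\hat\lambda^2/2$. With $u=1+y/\sqrt I$, it follows that $\ell(u\hat\lambda)-I\to-y^2$ locally uniformly in $y$. The bounds in (a) provide domination, so

$$\int_{|u|>1/I}X^\lambda\,dF\sim\frac{e^I}{\sqrt I}\int_{\mathbb R}e^{-y^2}dy\sim\Gamma(\tfrac12)\,e^S.$$

On this range the subtracted term is at most $e^{-Iu^2}$, so its integral is $O(\ln I)$. The range $|u|\le1/I$ contributes $O(1)$. ∎

### 2.2 The Compensator

Let $N_t=\mathbb E_\pi\int|\lambda|X_t^\lambda\,dF$. This is a nonnegative martingale with $N_0\le2$.

**Lemma 10.** *The process $\bar Y_t-B_t$ is a martingale starting at zero. The process $B_t$ is predictable, has increments in $[0,2]$, and satisfies $B_t\asymp A_t$. If $\varphi=0$, then $|B_t-A_t|\le C$. Finally,*

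$$\bar Y_{t+1}\le\bar Y_t+2N_t+2\le3\bar Y_t+6. \tag{5}$$

*Proof.* We have $\bar Y_t-B_t=\mathbb E_\pi\int(X_t^\lambda-1)\,dF$, which is a martingale. Since $V_t$ is predictable with increments in $[0,1]$, $B_t$ is predictable with increments between $0$ and $\int2\lambda^2dF\le2$.

Substituting $x=\lambda^{-2}$ gives

$$\int(1-e^{-2\lambda^2V})\,dF=\int_1^\infty(1-e^{-2V/x})\,e^{-\varphi(x)}\frac{dx}x .$$

Now $1-e^{-2y}\asymp\min(1,y)$, and $1/x\le e^{-\varphi(x)}\le1$ for $x\ge1$. So this increasing function of $V$ is of order $V$ for $V\le1$, and of order $1+\int_1^Ve^{-\varphi(x)}dx/x$ for $V\ge1$. The integral defining $A_t$ has the same orders. For $\varphi=0$ the display equals $\int_0^{2V}(1-e^{-y})\,dy/y=\ln(1+V)+O(1)$.

The first inequality in (5) follows from $X_{t+1}^\lambda\le(1+2|\lambda|)X_t^\lambda$ and $B_{t+1}-B_t\le2$. For the second, (3) gives $\int|\lambda|(X_t^\lambda-e^{-2\lambda^2V_t})\,dF\le Y_t$, so $N_t\le\bar Y_t+2$. ∎

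For $\theta>0$, define

$$W_t=(1-\theta\bar Y_t)\,e^{\theta B_t},\qquad d_t=\theta(B_t-B_{t-1}).$$

This is a process of Azéma–Yor type [1]; a related one is used for upper bounds in [15]. By Lemma 10,

$$\mathbb E[W_t-W_{t-1}\mid\mathcal F_{t-1}]=-e^{\theta B_{t-1}}\Big(1-(1-d_t)e^{d_t}+\theta\bar Y_{t-1}(e^{d_t}-1)\Big)\le0. \tag{6}$$

### 2.3 Proof of Theorem 1

Fix absolute constants with $c_0A_t\le B_t\le C_0A_t$.

*Proof of Theorem 1.* (a) Since $B$ is predictable, $\nu=\inf\{t:B_{t+1}>C_0a\}$ is a stopping time. The process

$$1+\bar Y_t+\mathbb E_\pi[X_t^1+X_t^{-1}]+C_0a-B_t,$$

stopped at $\nu$, is a nonnegative martingale starting at $3+C_0a$. By Lemma 9(b), it is at least $cZ_t$ for $t\le\nu$. Theorem 7 gives $\sup_{t\le\nu}Z_t\le Ca/\delta$ with probability at least $1-\delta$. Every $T$ with $A_T\le a$ satisfies $T\le\nu$.

(b) Put $y=c_0a/(18\ln(2/\delta))$. If $y<1$, the claim follows from $G_T\ge0$. Otherwise let $\tau=\inf\{t:\bar Y_t>y\}$ and $\theta=1/(18y)$. By (5), $\bar Y_{t\wedge\tau}\le9y$, so

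$$W_{t\wedge\tau}\ge\tfrac12e^{\theta B_{t\wedge\tau}}.$$

By (6), the left side is a supermartingale starting at $1$. Theorem 7 shows that, with probability at least $1-\delta$,

$$B_{t\wedge\tau}<18y\ln(2/\delta)=c_0a\qquad\text{for all }t.$$

On this event $A_T\ge a$ forces $\tau<T$. Lemma 9(a) then gives $y<\bar Y_\tau\le C(1+Z_\tau)\le2Ce^{G_T}$. ∎

*Proof of Corollary 2.* Apply both parts with $a=2^j$ and $\delta=j^{-2}$. By the Borel–Cantelli lemma, almost surely they hold for all large $j$. If $A_\infty<\infty$, part (a) bounds $G_\infty$. Otherwise the two parts give $|G_T-\ln A_T|=O(\ln\ln A_T)$. ∎

The remaining proofs use the fact that only hypotheses with large scores and small relative deviations matter. For $R\ge15$, let

$$D_t(R)=\{h:\ S_t>R,\ \ V_t>R(1+I_t)\}.$$

**Lemma 11.** *Almost surely, $\sup_t\mathbb E_\pi[e^{S_t};D_t(R)^c]<\infty$ for every $R$.*

*Proof.* Let $S_t'$ be the score for the penalty $\ln\max(1,x)$. Outside $D_t(R)$ we have $e^{S_t}\le e^R+Re^{S_t'}$. By Corollary 2, $\sup_t\mathbb E_\pi e^{S'_t}<\infty$. ∎

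## 3 Proof of Theorem 3

In this section $\varphi=0$. For any family, Lemmas 9 and 11 show that for each $\epsilon>0$ there is an almost surely finite $K_\epsilon$ with

$$|\bar Y_t-\Gamma(\tfrac12)Z_t|\le\epsilon Z_t+K_\epsilon\qquad\text{for all }t. \tag{7}$$

For i.i.d. data, $B_t=\mathbb E_\pi\ln(1+t\sigma^2)+O(1)$ is deterministic, and $B_t\sim\ln t$ by bounded convergence. We will show that the inequality in (6) is asymptotically an equality.

### 3.1 The Mixture at a Fixed Time

A jointly measurable $f$ is measurable for a product of countably generated $\sigma$-fields. So the functions $f(h,\cdot)$ form a separable subset of $L^2$. Choose a sequence $f(h_n,\cdot)$ dense in this subset. Let $H_n$ be the set of $h$ for which $n$ is the first index with

$$\|f(h,\cdot)-f(h_n,\cdot)\|_2\le\sigma(h)/10 .$$

These sets form a measurable partition of $\mathcal H$, and $\sigma(h)\ge\sigma(h_n)/2$ on $H_n$. Write $H_{>n}=\bigcup_{k>n}H_k$.

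Let $h\in H_n$ and $|\lambda|\le1$. Since $e^z\le1+z+2z^2$ for $|z|\le2$,

$$\mathbb E\,e^{\lambda(M_t(h)-M_t(h_n))}\le e^{\lambda^2V_t(h)/50}.$$

Combining this with $\Psi_t(\lambda)\ge\lambda^2V_t/15$ gives, for every $m>0$,

$$\mathbb E\big[X_t^\lambda(h);\,|M_t(h_n)|\le m\big]\le\exp(|\lambda|m-c_n\lambda^2t),\qquad c_n=\sigma^2(h_n)/100. \tag{8}$$

**Lemma 12.** *$\bar Y_t/B_t\to0$ in probability.*

*Proof.* The scales $|\lambda|\le t^{-1/2}$ contribute to $Y_t(h)$ a nonnegative quantity with mean at most $2$. Applying (8) to the other scales gives, for $h\in H_n$ and $w>0$,

$$\mathbb E\big[Y_t(h);\,|M_t(h_n)|\le w\sqrt t\big]\le2+2\int_1^\infty e^{wu-c_nu^2}\frac{du}u .$$

The right side does not depend on $t$, and the excluded event has probability at most $w^{-2}$. So $\mathbb E_\pi[Y_t;H_n]$ is bounded in probability for each $n$. On the other hand, $\mathbb E_\pi[Y_t;H_{>n}]$ has mean at most $C\pi(H_{>n})\ln(1+t)$. Let $t\to\infty$ and then $n\to\infty$. ∎

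### 3.2 The Limit Law

*Proof of Theorem 3.* Fix $y>0$. Set $\theta=1/(yB_T)$ and

$$\tau=T\wedge\inf\{t:\theta\bar Y_t>1\}.$$

Then $\sum_{t\le T}d_t=1/y$ and $d_t\le2\theta\to0$ as $T\to\infty$. Also

$$\max_{t\le T}\mathbb E\min(1,\theta\bar Y_t)\to0.$$

Indeed, for bounded $t$ this holds because $\theta\to0$, and for large $t$ it follows from Lemma 12 and $\theta\le1/(yB_t)$. Summing (6) up to $\tau$ gives, for a constant $C_y$ depending only on $y$,

$$|\mathbb EW_\tau-1|\le C_y\sum_{t\le T}d_t\big(d_t+\mathbb E\min(1,\theta\bar Y_{t-1})\big)\to0 .$$

Let $E_T=\{\max_{t\le T}\bar Y_t\le yB_T\}$. On $E_T$ we have $W_\tau=(1-\theta\bar Y_T)e^{1/y}$, and $\theta\bar Y_T\to0$ in probability. Outside $E_T$, (5) bounds the overshoot, so

$$|W_\tau|\le e^{1/y}\theta\,(2\sup_tN_t+2)\to0\quad\text{almost surely.}$$

By (5), $W_\tau$ is also bounded uniformly in $T$. Hence $\mathbb EW_\tau=e^{1/y}P(E_T)+o(1)$, and therefore $P(E_T)\to e^{-1/y}$. Taking $y=e^x$ and using (7) proves the first assertion.

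For the second, let $\tilde S_t$ be the score computed with $J(M_t,V_t)$. Then $0\le S_t-\tilde S_t\le I_t-J(M_t,V_t)$. On $D_t(R)\cap\{I_t\le V_t^{1/4}\}$, Lemma 8(iii) bounds this difference by $CR^{-1/8}$. In view of Lemma 11, it remains to show that for each $R$,

$$\frac1{\ln T}\max_{t\le T}\mathbb E_\pi\big[e^{S_t};\,D_t(R)\cap\{I_t>V_t^{1/4}\}\big]\to0\quad\text{in probability.} \tag{9}$$

On the set in (9), Lemma 8(ii) gives $t^{-3/4}/2\le\hat\lambda^2<1$. So by (4),

$$e^{S_t}\le C\int_{|\lambda|\ge t^{-3/8}/3}X_t^\lambda\,dF .$$

Apply (8) with $m=t^{3/5}$. For large $t$, its right side is at most $\exp(-c_nt^{1/4}/18)$ on this range of scales, whose $F$-measure is $O(\ln t)$. These bounds are summable in $t$, and almost surely $|M_t(h_n)|\le t^{3/5}$ for all large $t$. Thus the contribution of each $H_n$ to the average in (9) is almost surely bounded over all $t$.

Finally, apply Theorem 1(a) with the prior conditioned on $H_{>n}$, if this set has positive mass. With probability at least $1-\delta$, its contribution is at most $C\pi(H_{>n})\ln(1+T)/\delta$ for all $t\le T$. Letting $T\to\infty$ and then $n\to\infty$ proves (9). ∎

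### 3.3 A Family with a Different Limit

No single limit law holds for all martingale families. Let $\pi$ be uniform on $\{0,1\}^{\mathbb N}$. Attach independent fair signs to all finite binary words, and let $\xi_t(h)$ be the sign of $h_1\cdots h_t$. This is a branching random walk. With $q=\tanh^2\lambda$, orthogonality of martingale increments gives the standard estimate

$$\operatorname{Var}(\mathbb E_\pi X_t^\lambda)=\sum_{s\le t}2^{-s}q(1+q)^{s-1}\le\sinh^2\lambda .$$

By Doob's inequality, $\mathbb E\sup_t|\bar Y_t-B_t|\le\int2|\sinh\lambda|\,dF<\infty$. So (7) gives $G_T-\ln\ln T+\ln\Gamma(\frac12)\to0$ almost surely. The centering is that of Theorem 3, but the fluctuation has disappeared.

## 4 Proof of Theorem 4

### 4.1 The Upper and Lower Bounds

For the upper bound, fix $\epsilon\in(0,1)$ and take $\varphi(x)=(1+\epsilon)(\ln\ln\max(x,e^2)-\ln2)$. Corollary 2 gives $G_\infty<\infty$. Hence, for some finite random $K'$ and all $t,\rho$,

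$$(1-\epsilon)\,\mathbb E_\rho I_t\le\mathrm{KL}(\rho\|\pi)+(1+\epsilon)\,\mathbb E_\rho\ln\ln(e^2+V_t)+K' .$$

The function $J$ is jointly convex, being the perspective of the convex function $x^2/(2+2|x|)$. So $J(\mathbb E_\rho M_t,\mathbb E_\rho V_t)\le\mathbb E_\rho I_t$. Applying Jensen's inequality on the right as well, and letting $\epsilon\to0$, gives $\Lambda\le1$.

For the lower bound, take $\varphi(x)=\ln\ln\max(x,e)$, whose integral diverges. By Corollary 2 and Lemma 11, almost surely on $\mathcal D$, for every $R$ there is a time $t$ with

$$\mathbb E_\pi[e^{S_t};D_t(R)]\ge1 .$$

Fix such an outcome and time, and drop $t$ from the notation. Error terms below refer to $R\to\infty$ and are uniform on $D(R)$.

On $D(R)$ we have $I>R$ and $V>RI$. Lemma 8(iii) gives $|M|=o(V)$ and $M^2=(2+o(1))IV$. Moreover,

$$0\le\ln\ln V-\varphi\big(V/(1+I)\big)\le\ln(1+\ln(1+I)).$$

Since $S>0$, it follows that

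$$S=I-\ln\ln V+o(I),\qquad\ln\ln V\le(1+o(1))I. \tag{10}$$

Partition $D(R)$ according to the sign of $M$ and the integers $i=\lfloor I\rfloor$ and $j=\lfloor i\ln(V/U)\rfloor$. Give each cell the weight

$$w_{ij}=\frac1{i^2(2+|j|)\ln^2(2+|j|)} .$$

For large $R$ these weights sum to less than $1$. So some cell $Q$ satisfies $\mathbb E_\pi[e^S;Q]\ge w_{ij}$.

Let $\rho=\pi(\cdot\mid Q)$ and $v=\mathbb E_\rho V>R$. On $Q$, the sign of $M$ is constant, $V=(1+o(1))v$, and $I=(1+o(1))i$. Therefore

$$J(\mathbb E_\rho M,v)=(1+o(1))\,i .$$

By (2), $\ln(2+|j|)\le\gamma\ln\ln v+o(i)$, and this is $O(i)$ by (10). Hence $-\ln w_{ij}\le\gamma\ln\ln v+o(i)$. Also

$$\mathrm{KL}(\rho\|\pi)=-\ln\pi(Q)\le\sup_QS-\ln w_{ij}.$$

Using both parts of (10), we obtain

$$\mathrm{KL}(\rho\|\pi)+\ln\ln v\le i+\gamma\ln\ln v+o(i)\le(1+\gamma+o(1))\,i .$$

Letting $R\to\infty$ gives $\Lambda\ge1/(1+\gamma)$.

### 4.2 Families Attaining the Lower Bound

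For $\gamma=0$ a single simple random walk suffices. For $\gamma\in(0,1]$, let $\varepsilon_s$ be independent fair signs, let $\pi$ be uniform on $[0,\frac14]$, and set

$$\xi_s(h)=e^{-hr_s}\varepsilon_s,\qquad r_s=(1+\ln s)^\gamma .$$

The idea is that choosing $h$ gains nothing in normalized deviation, while a posterior must pay in KL divergence to concentrate on a single variance scale.

Fix a large $t$, and write $L=\ln\ln t$ and $b_s=e^{h(r_t-r_s)}$ for $s\le t$. Since $0\le r_t-r_s\le\ln(t/s)$, we have $1\le b_s\le(t/s)^{1/4}$. Hence

$$V_t(h)=e^{-2hr_t}\|b\|_2^2,\qquad t\le\|b\|_2^2\le2t. \tag{11}$$

In particular, $V_t(h)\ge\sqrt{t/e}$, condition (2) holds with $U_t=t$, and $\ln\ln\mathbb E_\rho V_t=L+O(1)$ for all $\rho$.

Let $z_t(h)=M_t(h)/\sqrt{V_t(h)}=\langle b,\varepsilon\rangle/\|b\|_2$. We claim that almost surely

$$\sup_hz_t(h)^2\le(2+o(1))L. \tag{12}$$

For each fixed $h$, this bound follows from $\Lambda\le1$ applied to a one-point family. By passing to finite grids, it is enough to show that $\sup_h|\partial_hz_t|=O(\sqrt L)$.

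Both $b_s$ and $\partial_hb_s=(r_t-r_s)b_s$ are nonnegative, nonincreasing in $s$, and at most $C(t/s)^{1/3}$. Any such sequence $\alpha$ has $\|\alpha\|_2\le C\sqrt t$. By the LIL, there is a finite random $K''$ with $|\varepsilon_1+\dots+\varepsilon_s|\le K''\sqrt{sL}$ for all $s\le t$ and all large $t$. Summing by parts, with $\alpha_{t+1}=0$,

$$|\langle\alpha,\varepsilon\rangle|\le K''\sqrt L\sum_{s\le t}(\alpha_s-\alpha_{s+1})\sqrt s=K''\sqrt L\sum_{s\le t}\alpha_s(\sqrt s-\sqrt{s-1})\le CK''\sqrt{tL}.$$

The quotient rule and $\|b\|_2\ge\sqrt t$ now give $|\partial_hz_t|\le CK''\sqrt L$, which proves (12).

Next take any posterior $\rho$, and put $v=\mathbb E_\rho V_t$ and $\kappa=\mathrm{KL}(\rho\|\pi)/L$. For $\epsilon\in(0,1)$, let $Q=\{h:\epsilon^2\le V_t(h)/v\le\epsilon^{-2}\}$. Outside $Q$ we have $\sqrt{V_t/v}\le\epsilon+\epsilon V_t/v$. Using the Cauchy–Schwarz inequality on $Q$,

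$$\mathbb E_\rho\sqrt{V_t/v}\le2\epsilon+\sqrt{\rho(Q)} .$$

By (11), $\pi(Q)\le2\ln(2/\epsilon^4)/r_t$, so $\ln(1/\pi(Q))\ge(\gamma-o(1))L$. The data processing inequality for the partition $\{Q,Q^c\}$ gives $\rho(Q)\ln(1/\pi(Q))\le\kappa L+\ln2$. Since $\epsilon$ is arbitrary and $\mathbb E_\rho\sqrt{V_t/v}\le1$, we conclude that, uniformly in $\rho$,

$$\big(\mathbb E_\rho\sqrt{V_t/v}\big)^2\le\min(1,\kappa/\gamma)+o(1).$$

Together with (12) and $J(m,v)\le m^2/2v$, this yields

$$\frac{J(\mathbb E_\rho M_t,v)}{\mathrm{KL}(\rho\|\pi)+\ln\ln v}\le\frac{\min(1,\kappa/\gamma)}{1+\kappa}+o(1)\le\frac1{1+\gamma}+o(1).$$

Since $v\to\infty$ forces $t\to\infty$, we have $\Lambda\le1/(1+\gamma)$. Section 4.1 gives the reverse inequality. ∎
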